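\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\net}{\boldsymbol{\epsilon}_\theta}
\newcommand{\enoise}{\varepsilon_{\mathrm{noise}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Proof of a Wasserstein Error Bound\\
for Factor-Based Conditional Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, He, He and Zha bound the 2-Wasserstein error of a conditional diffusion
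model in terms of its training loss. We prove their bound in under a page,
from two Gaussian integrals and Jensen's inequality. The reason is that a
Lipschitz score keeps the loss at the first noise level away from zero, so
the bound already follows from the moment assumption. Our constant is
$2(eb)^{1/12}$, where $b$ is the initial noise rate, and a Gaussian example
shows that this growth in $b$ is necessary. The short proof also shows that
the bound does not by itself give convergence at a fixed noise rate. As a
supplement, we prove a version that does, in which only the excess over the
optimal loss appears. Both proofs treat the discrete sampler exactly and use
no stochastic calculus.
\end{abstract}

\section{Introduction}\label{sec:intro}

A denoising diffusion probabilistic model (DDPM; \citealp{ho}) corrupts data
with Gaussian noise, trains a network to predict that noise, and uses the
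predictions to turn fresh noise into samples. When the network also receives a
covariate, the model generates from a conditional distribution. \citet{ghhz}
apply this construction to stock returns given observable factors and select
portfolios from the generated samples.

Their theory has two parts. Their Theorems~1 and~2 show, by direct
comparison of objectives, that the loss in portfolio value is at most a
multiple of the mean 2-Wasserstein ($\W$) distance between the true and
generated distributions. Their main result, Theorem~3, bounds this distance
in terms of the training loss. Its proof passes to a stochastic differential
equation (SDE), converts the loss into a score error, invokes a
Kullback--Leibler (KL) convergence theorem of \citet{gzz}, and returns to $\W$
by Pinsker's inequality and truncation. We show that none of these steps is
needed.

Our contributions are the following.
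\begin{itemize}
\item We give an elementary proof of Theorem~3 of \citet{ghhz}, with the same
assumptions, error terms and exponent (Theorem~\ref{thm:main}). The whole
argument is in Appendix~\ref{app:main}. It concerns a single forward step and
makes no use of the reverse dynamics.

\item We determine how the constant must grow with the initial noise rate
(Proposition~\ref{prop:sharp}). The constant is independent of the number of
steps when the noise \emph{rates} are fixed, as they are in the result behind
the original proof. With the endpoint \emph{step variances} fixed instead, no
such constant exists.

\item The short proof relies on the part of the loss that no network can
remove. To show that an elementary treatment is also possible without it, we
prove the bound with that part subtracted (Theorem~\ref{thm:excess}). This
supplement is not used in the proof of Theorem~\ref{thm:main}.
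\end{itemize}

\subsection{Related Work}

Error bounds for diffusion samplers commonly compare the sampler with a
reverse SDE \citep{chen,cll,conforti}. Proposition~2 of \citet{gzz} does so for
conditional models and the Euler--Maruyama scheme, and \citet{koike} gives a
unified treatment through the F\"ollmer process. The simplest analysis we know
is that of \citet{rp}, who work in discrete time, express the KL error of a
step through mutual information, and telescope. Their bound concerns a
Gaussian smoothing of the target and requires further work to yield the
statement considered here. All these arguments track the error along the
reverse process, which our proof of Theorem~\ref{thm:main} avoids. Our proof of
Theorem~\ref{thm:excess} does borrow the telescoping of \citet{rp}, with Fisher
information as the controlling quantity as in \citet{conforti}. We add a
coupling step to accommodate the variances of the sampler.

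It is well known that the denoising loss exceeds the score error by a term
independent of the network \citep{vincent}. \citet{xu} estimate this term, and
\citet{raju} study its relation to Fisher information. Our lower bound on it
is a weak form of the Bayesian Cram\'er--Rao inequality \citep{vantrees}; see
\citet[Appendix~A.4]{wwy} for sharper posterior covariance bounds under a
Lipschitz score. We claim no novelty for that inequality. Our observation is
that it implies the theorem of \citet{ghhz}.

Section~\ref{sec:problem} describes the model, Section~\ref{sec:error} states
and discusses the results, and Section~\ref{sec:conclusion} concludes. The
Appendix contains the proofs.

\section{Problem Formulation}\label{sec:problem}

We use the model of \citet{ghhz} and omit the index of the trading day. The
return vector is
\[
R=f(X)+u\in\mR^D,
\]
where $X$ is the factor matrix and the shock $u$ is independent of $X$. Write
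$P_x$ for the law of $R$ given $X=x$.

Fix step variances $\eta_1,\dots,\eta_N\in(0,1)$, and set $\zeta_n=1-\eta_n$,
$\bar\zeta_n=\zeta_1\cdots\zeta_n$ and $\bar\zeta_0=1$. With
$\epsilon\sim\cN(0,I_D)$ independent of $(X,R)$, the noisy returns and the loss
of a measurable predictor $\net$ are
\[
R^{(n)}=\sqrt{\bar\zeta_n}\,R+\sqrt{1-\bar\zeta_n}\,\epsilon,
\qquad
L(\theta)=\frac1N\sum_{n=1}^N\mE\big\|\epsilon-\net(R^{(n)},n;X)\big\|^2 .
\]
Given $x$, the sampler draws $\widetilde R^{(N)}\sim\cN(0,I_D)$ and, using
independent standard Gaussian vectors $Z_n$, computes
\begin{equation}\label{eq:reverse}
\widetilde R^{(n-1)}=\frac1{\sqrt{\zeta_n}}
\Big(\widetilde R^{(n)}-\frac{\eta_n}{\sqrt{1-\bar\zeta_n}}\,
\net(\widetilde R^{(n)},n;x)\Big)+\sigma_nZ_n,
\qquad
\sigma_n^2=\frac{1-\bar\zeta_{n-1}}{1-\bar\zeta_n}\,\eta_n .
\end{equation}
Write $Q_x$ for the law of the output $\widetilde R^{(0)}$. The quantity to be
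bounded is $\mE_X[\W(P_X,Q_X)]$, where $\W(P,Q)^2$ is the infimum of
$\mE\|Y-Y'\|^2$ over all couplings of $Y\sim P$ and $Y'\sim Q$.

In their proof, \citet{ghhz} associate with the schedule the noise rate
$\beta(\tau)=a\tau+b$ on $[0,1]$, where
\begin{equation}\label{eq:ab}
a=N(\eta_N-\eta_1),\qquad b=N\eta_1 .
\end{equation}
They then apply a result of \citet{gzz}, in whose setting $a$ and $b$ are
fixed constants. We keep this parametrization and display the dependence on
it.

\section{Error Analysis}\label{sec:error}

Section~\ref{sec:setup} gives the assumptions and the one lemma that the main
proof needs. Section~\ref{sec:main} presents the error bound, and
Section~\ref{sec:excess} its version for the excess loss.

\subsection{Setup and preliminary results}\label{sec:setup}

The hypotheses are those of Assumption~2 in \citet{ghhz}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
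\item[(1)] The shock $u$ has a positive $C^2$ density $p_u$ whose score
$\nabla\log p_u$ is $L_u$-Lipschitz.
\item[(2)] Both $\mE_X\int\|r\|^3P_X(dr)$ and $\mE_X\int\|r\|^3Q_X(dr)$ are at
most $M_3<\infty$.
\item[(3)] The trained predictor satisfies $L(\theta)\le\enoise^2$.
\end{enumerate}
\end{assumption}

By the triangle inequality through the point mass at the origin and Jensen's
inequality, part~(2) gives
\begin{equation}\label{eq:moment}
\mE_X[\W(P_X,Q_X)]\le 2M_3^{1/3}.
\end{equation}
Part~(1) enters through the fact that a density with a Lipschitz score cannot
concentrate near a point.

\begin{lemma}\label{lem:spread}
Let $Y$ have a positive $C^1$ density $p$ on $\mR^D$ whose score is
$\Lambda$-Lipschitz. Then $\mE\|Y-c\|^2\ge D/(e\Lambda)$ for every $c\in\mR^D$.
\end{lemma}

\subsection{Wasserstein error bound in terms of the training loss}
\label{sec:main}

The next statement is Theorem~3 of \citet{ghhz} with an explicit constant. It
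is proved, together with Lemma~\ref{lem:spread}, in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let
\[
\cE=\underbrace{e^{-\frac N2(\eta_1+\eta_N)}\big(M_3^{2/3}+D\big)}_{(i)}
+\underbrace{\frac1N\big(M_3^{2/3}+D+DL_u\big)}_{(ii)}
+\underbrace{\frac{\enoise^2}{1-e^{-\eta_1}}}_{(iii)} .
\]
Then, with $b$ as in \eqref{eq:ab},
\begin{equation}\label{eq:main}
\mE_X[\W(P_X,Q_X)]\le 2(eb)^{1/12}\,M_3^{1/3}\,\cE^{1/12}.
\end{equation}
\end{theorem}

The three terms play the following roles in our proof.
\begin{itemize}
\item Term (i) is not used. On its own it would give the inequality only with
a constant exponential in $a$ and $b$, which would cancel its decay. Our
constant does not depend on $a$.
\item Term (ii) is large unless the score has a small Lipschitz constant on
the scale of the first step.
\item Term (iii) is large in the remaining case, because the noise added in
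the first step is then hard to predict.
\end{itemize}
Together, (ii) and (iii) force $\cE\ge D/(eb)$, and \eqref{eq:moment} does the
rest. In particular, training cannot drive $\cE$ to zero while $b$ stays
bounded. For the schedule of \citet{ho} we have $b=0.1$, so the constant is
below $2$, while $\cE>400$ for the $D=118$ stocks studied by \citet{ghhz}.

The original statement calls its constant independent of $N$, $D$, $L_u$,
$M_3$ and $\enoise$, leaving the dependence on the schedule implicit.
Theorem~\ref{thm:main} gives this independence in the parametrization
\eqref{eq:ab}. The next result, proved in Appendix~\ref{app:sharp}, shows that
no proof can remove the dependence on $b$ or lower its power.

\begin{proposition}\label{prop:sharp}
Fix $0<\eta_-\le\eta_+<1$. There is $c>0$ such that, for every $N\ge2$ and the
linear schedule with $\eta_1=\eta_-$ and $\eta_N=\eta_+$, some model satisfies
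Assumption~\ref{ass} with $D=L_u=1$, $M_3=2$, and
\[
\mE_X[\W(P_X,Q_X)]\ge c\,b^{1/12}M_3^{1/3}\cE^{1/12}.
\]
\end{proposition}

\subsection{Wasserstein error bound in terms of the excess loss}
\label{sec:excess}

Let $L_*$ be the least loss over all measurable predictors. It is attained by
$\mE[\epsilon\mid R^{(n)},X]$. Subtracting $L_*$ removes the mechanism behind
Theorem~\ref{thm:main}, and the sampler must now be analyzed. We do this in
Appendix~\ref{app:excess}.

\begin{theorem}\label{thm:excess}
Suppose parts (1) and (2) of Assumption~\ref{ass} hold, $N\ge2$, and the
schedule is linear and nondecreasing. Let $\kappa=\eta_2/\eta_1$ and
\[
\cE_*=e^{-\frac N2(\eta_1+\eta_N)}\big(M_3^{2/3}+D\big)
+(\eta_N+N\eta_N^2)\,D(1+L_u)+N\big(L(\theta)-L_*\big).
\]
Then, for an absolute constant $C$,
\[
\mE_X[\W(P_X,Q_X)]\le C\kappa^{1/4}M_3^{1/3}\cE_*^{1/12}.
\]
\end{theorem}

We have $\kappa\le1+a/b$. Moreover, $\cE_*\le(1+a+b)^2\cE$ as soon as
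$L(\theta)-L_*\le\enoise^2$. The bound of \citet{ghhz} therefore holds under
this weaker form of Assumption~\ref{ass}(3), with constant
$C(1+a/b)^{1/4}(1+a+b)^{1/6}$. Theorem~\ref{thm:excess} also gives
convergence. For example, take $\eta_n=(\log N)/N$ and keep $D$, $L_u$ and
$M_3$ fixed. The first two terms of $\cE_*$ are then $O((\log N)^2/N)$, and the
third vanishes at the optimal predictor.

This result cannot be obtained from a bound on $\KL(P_x\|Q_x)$, such as the
one stated in Lemma~3 of \citet{ghhz}. Unlike the Euler--Maruyama scheme,
\eqref{eq:reverse} has $\sigma_1=0$. The choice $\net(y,1;x)=y/\sqrt{\eta_1}$ is
compatible with a finite loss, yet it makes $Q_x$ a point mass and the
divergence infinite. We therefore treat the last step by a coupling.

\section{Conclusions}\label{sec:conclusion}

The Wasserstein bound of \citet{ghhz} follows from a moment estimate and a
lower bound on the error of predicting one Gaussian noise vector. This
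argument also gives the optimal growth of the constant in the initial noise
rate. A guarantee that reflects the quality of training is obtained by
subtracting the optimal loss, and it can be inserted into their portfolio
bounds in the same way. We have not tried to optimize the exponent in that
guarantee.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $X=x$ and $R^{(1)}=y$, the noise $\epsilon$ has density proportional to
\[
w\longmapsto e^{-\|w\|^2/2}\,
p_u\Big(\frac{y-\sqrt{\eta_1}\,w}{\sqrt{\zeta_1}}-f(x)\Big).
\]
Its score is Lipschitz with constant $\Lambda=1+\eta_1L_u/\zeta_1$. Apply
Lemma~\ref{lem:spread} with $c=\net(y,1;x)$ and average over $(x,y)$ to obtain
\[
N\enoise^2\ \ge\ \mE\big\|\epsilon-\net(R^{(1)},1;X)\big\|^2
\ \ge\ \frac{D}{e\Lambda}.
\]
Since $1-e^{-\eta_1}\le\eta_1$, $\eta_1L_u=\zeta_1(\Lambda-1)$ and
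$\Lambda+\Lambda^{-1}\ge2$, terms (ii) and (iii) give
\[
b\,\cE\ \ge\ \eta_1D(1+L_u)+N\enoise^2
\ \ge\ \frac De\Big(\eta_1+\zeta_1\big(\Lambda-1+\Lambda^{-1}\big)\Big)
\ \ge\ \frac De .
\]
Thus $eb\,\cE\ge1$, and \eqref{eq:main} follows from \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Taylor's inequality for $\log p$ reads
\begin{equation}\label{eq:taylor}
p(w+z)\ge p(w)\exp\Big(\langle\nabla\log p(w),z\rangle
-\frac\Lambda2\|z\|^2\Big).
\end{equation}
Integrating in $z$ gives $1\ge p(w)(2\pi/\Lambda)^{D/2}$ for every $w$. By
Jensen's inequality and this bound on $p$,
\[
\exp\Big(-\frac{e\Lambda}2\,\mE\|Y-c\|^2\Big)
\le\Big(\frac\Lambda{2\pi}\Big)^{D/2}
\int_{\mR^D}\exp\Big(-\frac{e\Lambda}2\|w-c\|^2\Big)dw=e^{-D/2}.
\]
Taking logarithms proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Take $D=1$, $f=0$, $u\sim\cN(0,1)$ and $\net(y,n;x)=\sqrt{1-\bar\zeta_n}\,y$.
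The $n$th summand of the loss is $\bar\zeta_n\le(1-\eta_1)^n$, so we may take
$\enoise^2=1/(N\eta_1)$. The recursion \eqref{eq:reverse} becomes
$\widetilde R^{(n-1)}=\sqrt{\zeta_n}\,\widetilde R^{(n)}+\sigma_nZ_n$. Because
$\sigma_n^2\le\eta_n$, every iterate is a centered Gaussian of variance at most
$1$. Because $\sigma_1=0$, the output has variance $v\le1-\eta_1$. Hence
Assumption~\ref{ass} holds with $L_u=1$ and $M_3=2$, and
\[
\W(P_x,Q_x)=1-\sqrt v\ge\eta_-/2 .
\]
On the other hand, each term of $\cE$ is $O(1/N)$, so $b\,\cE$ is bounded by a
constant depending only on $\eta_-$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:excess}}\label{app:excess}

Fix $x$, and let $R\sim P_x$ and $Z\sim\cN(0,I_D)$ be independent. For $t\ge0$
let $p_t$ be the density of $R+\sqrt t\,Z$, and set
\[
s_t=\nabla\log p_t,\qquad J(t)=\int\|s_t\|^2p_t,\qquad \bar J=D(1+L_u).
\]
We write $\TV(P,Q)=\sup_S|P(S)-Q(S)|$. Besides the chain rule and convexity of
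KL, Pinsker's inequality and maximal couplings, we use de~Bruijn's identity
\citep{stam,gsv}: if $\mE\|R\|^2<\infty$, then $H(t)=-\int p_t\log p_t$ is
finite and $H'(t)=J(t)/2$ for $t>0$. The following estimates are proved after
the theorem.

\begin{lemma}\label{lem:heat}
Under parts (1) and (2) of Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] $J$ is nonincreasing, and $(1+t)J(t)\le\bar J$.
\item[(b)] Let $0<v<t$, let $U'\sim p_{t-v}$ be independent of $Z$, and let
$U=U'+\sqrt v\,Z$. For every $g\in L^2(p_t;\mR^D)$,
\[
\mE\,\KL\big(\Law(U'\mid U)\,\big\|\,\cN(U+g(U),vI_D)\big)
\le\frac v2\big(J(t-v)-J(t)\big)+\frac{\mE\|g(U)-vs_t(U)\|^2}{2v}.
\]
\item[(c)] For $t,\delta>0$, we have
$\TV(p_t,p_{t+\delta})\le\frac\delta2\sqrt{\bar J/(t(1+t))}$.
\end{enumerate}
\end{lemma}

The sampler injects slightly less variance than the forward step added. We
therefore reverse the forward step only by the amount injected, and cover the
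remainder by a maximal coupling.

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
The symbol $\lesssim$ hides absolute constants. By \eqref{eq:moment} we may
assume $\cE_*\le1/2$. Then $\eta_N+N\eta_N^2\le1/2$ and
$\bar\zeta_N\le e^{-N(\eta_1+\eta_N)/2}\le1/2$. Let $\xi_n=\xi_n(x)$ be the mean
squared distance, given $X=x$, between $\net(R^{(n)},n;X)$ and
$\mE[\epsilon\mid R^{(n)},X]$. By orthogonality,
$\sum_n\mE_X\xi_n=N(L(\theta)-L_*)\le\cE_*$.

\smallskip\noindent\emph{Step 1: rescaling.} Put
\[
t_n=\bar\zeta_n^{-1}-1,\qquad
h_n=t_n-t_{n-1}=\eta_n(1+t_n)=\frac{\eta_n}{\zeta_n}(1+t_{n-1}),\qquad
v_n=\frac{h_nt_{n-1}}{t_n},
\]
and $\delta_n=h_n-v_n=h_n^2/t_n$. Given $X=x$, the vector
$R^{(n)}/\sqrt{\bar\zeta_n}$ has density $p_{t_n}$, while
$V_n=\widetilde R^{(n)}/\sqrt{\bar\zeta_n}$ satisfies
\begin{equation}\label{eq:V}
V_{n-1}=V_n+g_n(V_n)+\sqrt{v_n}\,Z_n,\qquad
g_n(y)=-\frac{h_n}{\sqrt{t_n}}\,\net\big(\sqrt{\bar\zeta_n}\,y,n;x\big).
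\end{equation}
By \eqref{eq:score} below, the optimal predictor in these coordinates is
$-\sqrt{t_n}\,s_{t_n}$. Hence
\begin{equation}\label{eq:g}
\int\|g_n-h_ns_{t_n}\|^2p_{t_n}=\delta_n\xi_n .
\end{equation}
For $n\ge2$ let $\rho_n=h_n/t_{n-1}=\delta_n/v_n$. Linearity of the schedule
gives $\eta_n\le\kappa\eta_{n-1}$ and
$t_{n-1}\ge\sum_{j<n}\eta_j\ge(n-1)\eta_{n-1}/2$. Thus
$\rho_n\le2\eta_N+4\kappa/(n-1)$. With sums running over $2\le n\le N$ from now
on,
\begin{equation}\label{eq:rho}
\rho_n\lesssim\kappa,\qquad \sum\rho_n^2\lesssim\kappa^2,\qquad
\sum\rho_n^{3/2}\lesssim\kappa^{3/2}\big(1+N\eta_N^{3/2}\big).
\end{equation}

\smallskip\noindent\emph{Step 2: two chains.} A maximal coupling provides a
Markov kernel $T_n$ that sends $p_{t_{n-1}+\delta_n}$ to $p_{t_{n-1}}$ and, under
this input law, moves its argument with probability
$\TV(p_{t_{n-1}},p_{t_{n-1}+\delta_n})$. Define two path laws, recording all
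intermediate states, for $n=N,\dots,2$.
\begin{itemize}
\item Under $\mathbb P$, start from $p_{t_N}$. At stage $n$ apply the kernel
$\Law(U'\mid U)$ of Lemma~\ref{lem:heat}(b) with $(t,v)=(t_n,v_n)$, and then
$T_n$. Since $t_n-v_n=t_{n-1}+\delta_n$, the resulting state has density
$p_{t_{n-1}}$.
\item Under $\mathbb Q$, start from $\Law(V_N)$. At stage $n$ apply
\eqref{eq:V}, and then $T_n$.
\end{itemize}
Let $B$ be the event that some $T_n$ moves its argument, and let $Y$ be the
final state. Outside $B$ the second chain follows \eqref{eq:V}, so
$\mathbb Q(B^c,\,Y\in S)\le\Pr(V_1\in S)$ for every Borel set $S$. Under
$\mathbb P$ we have $Y\sim p_{t_1}$. Pinsker's inequality therefore gives
\begin{equation}\label{eq:tv}
d(x):=\TV\big(p_{t_1},\Law(V_1)\big)
\le\mathbb P(B)+\sqrt{\KL(\mathbb P\|\mathbb Q)/2}.
\end{equation}

For the first term, use Lemma~\ref{lem:heat}(c) with $\delta_n\le\rho_nh_n$ and
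$h_n^2\le2\eta_N\rho_nt_{n-1}(1+t_{n-1})$. By \eqref{eq:rho},
\[
\mathbb P(B)\le\sqrt{\bar J\eta_N}\sum\rho_n^{3/2}
\lesssim\kappa^{3/2}\sqrt{\bar J}\,\big(\sqrt{\eta_N}+N\eta_N^2\big)
\lesssim\kappa^{3/2}\sqrt{\cE_*}.
\]

For the second term, apply the chain rule. The common kernels $T_n$ contribute
nothing. By convexity, the initial laws contribute at most
\[
\mE\,\KL\Big(\cN\big(\sqrt{\bar\zeta_N}R,(1-\bar\zeta_N)I_D\big)\,\Big\|\,
\cN(0,I_D)\Big)\le\bar\zeta_N\big(\mE\|R\|^2+D\big).
\]
Write $J_n=J(t_n)$. By \eqref{eq:g}, the last term in Lemma~\ref{lem:heat}(b)
at stage $n$ is at most
$(\delta_n\xi_n+\delta_n^2J_n)/v_n\le\rho_n\xi_n+\rho_n^2\eta_N\bar J$. Hence
\[
\KL(\mathbb P\|\mathbb Q)\le\bar\zeta_N\big(\mE\|R\|^2+D\big)
+\frac12\sum h_n(J_{n-1}-J_n)+\sum\rho_n\xi_n+\eta_N\bar J\sum\rho_n^2 .
\]
Set $G_n=(1+t_n)J_n\in[0,\bar J]$. Since $\eta_n$ is nondecreasing, summation
by parts gives
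\[
\sum h_n(J_{n-1}-J_n)=\sum\eta_n(G_{n-1}-G_n)
+\sum\frac{\eta_n^2}{\zeta_n}G_{n-1}\le\bar J\,(\eta_N+2N\eta_N^2).
\]
Thus $\mE_X\KL(\mathbb P\|\mathbb Q)\lesssim\kappa^2\cE_*$, and \eqref{eq:tv}
yields $\mE\,d(X)\lesssim\kappa^{3/2}\sqrt{\cE_*}$.

\smallskip\noindent\emph{Step 3: the last step.} For each $x$, couple $(R,Z)$
with $V_1$ so that $U=R+\sqrt{t_1}\,Z$ differs from $V_1$ with probability
$d(x)$. Since $v_1=0$ and $h_1=t_1$, on the event $U=V_1$ we have
$V_0-R=\sqrt{t_1}\,\big(Z-\net(\sqrt{\zeta_1}\,U,1;x)\big)$. On its complement
we use H\"older's inequality. With $m(x)=\int\|r\|^3(P_x+Q_x)(dr)$, this gives
\[
\W(P_x,Q_x)^2\le t_1(D+\xi_1)+\big(4m(x)\big)^{2/3}d(x)^{1/3}.
\]
Here $t_1\le2\eta_N$ and $\mE_X\xi_1\le1$. Also $D\le eL_uM_3^{2/3}$, by
Lemma~\ref{lem:spread} applied to $P_x$ with $c=0$ and averaged over $x$.
Taking expectations and using H\"older's inequality again,
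\[
\mE_X\big[\W(P_X,Q_X)^2\big]
\lesssim M_3^{2/3}\big(\eta_NL_u+\kappa^{1/2}\cE_*^{1/6}\big)
\lesssim\kappa^{1/2}M_3^{2/3}\cE_*^{1/6}.
\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
(a) Integrating \eqref{eq:taylor} in $w$, with $p=p_0$, gives the known
sub-Gaussian bound $\mE e^{\langle s_0(R),z\rangle}\le e^{L_u\|z\|^2/2}$
\citep{negrea}. Averaging over $\pm z$ gives
$1+\frac12\mE\langle s_0(R),z\rangle^2\le e^{L_u\|z\|^2/2}$. Letting $z\to0$
along each axis shows that $J(0)\le DL_u$.

Let $\phi_v$ be the density of $\cN(0,vI_D)$. Take $U,U'$ as in (b), now
allowing $v=t$. Differentiating either factor of $p_t=p_{t-v}*\phi_v$ gives the
standard identities
\begin{equation}\label{eq:score}
s_t(U)=\mE[s_{t-v}(U')\mid U]=-\mE[Z\mid U]/\sqrt v .
\end{equation}
By Jensen's inequality, $J$ is nonincreasing and $tJ(t)\le D$. This proves (a).

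(b) The conditional entropy of $U'$ given $U$ is
$H(t-v)+\frac D2\log(2\pi ev)-H(t)$. The mean divergence therefore equals
\[
H(t)-H(t-v)-\frac D2+\frac1{2v}\mE\big\|\sqrt v\,Z+g(U)\big\|^2 .
\]
By \eqref{eq:score},
$\mE\|\sqrt v\,Z+g(U)\|^2=vD-v^2J(t)+\mE\|g(U)-vs_t(U)\|^2$. By de~Bruijn's
identity and (a), $H(t)-H(t-v)\le vJ(t-v)/2$. Substitution proves (b).

(c) For $r>0$ we have $\Delta p_r=\sum_i\partial_ip_{r/2}*\partial_i\phi_{r/2}$.
With $U'\sim p_{r/2}$ independent of $Z$, it follows that
\[
\|\Delta p_r\|_{L^1}\le\sqrt{2/r}\;\mE\big|\langle s_{r/2}(U'),Z\rangle\big|
\le\sqrt{\frac{2J(r/2)}r}\le2\sqrt{\frac{\bar J}{r(1+r)}} .
\]
The heat equation $\partial_rp_r=\frac12\Delta p_r$ gives
$\TV(p_t,p_{t+\delta})\le\frac14\int_t^{t+\delta}\|\Delta p_r\|_{L^1}\,dr$, and
(c) follows.
\end{proof}

\end{document}
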